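\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[authoryear,round]{natbib}
\usepackage{xcolor}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Algorithmic Stability: A Short Proof of\\ Concentration in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Hilbert-space concentration theorem of Nguyen-Cung and Nguyen, which yields optimal generalization bounds for uniformly stable algorithms. For all $p\ge2$, the theorem bounds the $L_p$ norm of a sum of doubly centered functions of independent variables by $15p\|\Omega\|_F$, where the matrix $\Omega$ collects the coordinate sensitivities. We prove it under the same hypotheses with the constant $12$. The idea is to truncate the sum itself, using the fixed point of a contraction. Raising the truncation level by $12\|\Omega\|_F$ then divides the mean square excess by at least four, and the moment bound follows by integrating over the level. The proof uses no Hoeffding decomposition, variational problem, weak type estimate, interpolation, or $L_p$ duality.
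\end{abstract}

\begingroup
\small
\tableofcontents
\endgroup

\section{Introduction}\label{sec:introduction}
The training error of a learned model is computed on the data that produced the model, so it is not an average of independent terms. Algorithmic stability limits this dependence by requiring that no single observation has much influence on the model.

Let an algorithm $A$ receive a sample $S=(Z_1,\ldots,Z_n)$ of independent copies of a random variable $Z$. For a loss $\ell$ with values in $[0,M]$, put
\[
R(w)=\mathbb E\,\ell(w,Z),\qquad R_{\mathrm{emp}}(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).
\]
Following \citet{bousquet2002}, call $A$ uniformly $\gamma$-stable if replacing one observation changes $\ell(A(S),z)$ by at most $\gamma$, whatever the sample and the test point $z$. The problem is to bound the generalization gap $R(A(S))-R_{\mathrm{emp}}(A(S))$ outside an event of probability $\delta\le1/e$. Below, $\lesssim$ hides a universal constant.

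\subsection{High-probability generalization under uniform stability}
In the bound of \citet{bousquet2002}, stability contributes a term of order $\gamma\sqrt{n\log(1/\delta)}$. \citet{feldman2019} lowered this to $\gamma\log n\log(n/\delta)$, and \citet{bkz2020} to $\gamma\log n\log(1/\delta)$. The last factor $\log n$ was removed by \citet{nn2026a}, who proved that
\begin{equation}\label{eq:generalization}
|R(A(S))-R_{\mathrm{emp}}(A(S))|\lesssim\gamma\log(1/\delta)+M\sqrt{\frac{\log(1/\delta)}n}.
\end{equation}
Matching lower bounds are due to \citet{dewasurendra2026} and \citet{nn2026b}.

\subsection{Reduction to a concentration problem}
By \citet[Lemma~7]{bkz2020}, the gap lies within $2\gamma$ of an average of $n$ functions $g_i(S)$. Each $g_i$ has mean zero in $Z_i$ and moves by at most $2\gamma$ when another observation is replaced. The variables $\mathbb E[g_i(S)\mid Z_i]$ are independent, so classical inequalities handle their sum. The difficulty lies in the remainders $h_i(S)=g_i(S)-\mathbb E[g_i(S)\mid Z_i]$. These are \emph{doubly centered}: they have mean zero given $Z_i$, and also given all the other observations.

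For real-valued $h_i$ with a common sensitivity, \citet{nn2026a} bound the moments of $\sum_ih_i$ by counting fixed points of a random map of the discrete cube and then transferring to general product measures. Gradients and randomized algorithms call for Hilbert-valued functions, for which \citet{fanlei2024} had a bound with a factor $\log n$. The main theorem of \citet{nn2026b} gives the logarithm-free bound $15p\|\Omega\|_F$ in any separable Hilbert space and for any matrix $\Omega$ of sensitivities.

To our knowledge, theirs is the only earlier proof in this generality. It follows the route of \citet{chen2026} for the Gaussian divergence, which builds on the obstacle method of \citet{ouyang2026}. Duality reduces the theorem to an $L_q$ estimate, with $q$ near $1$, for a weighted second-order Riesz transform. That estimate is interpolated from a weak type $(1,1)$ inequality, which in turn rests on a variational decomposition. By contrast, the case $p=2$ needs only orthogonality \citep[Proposition~1]{nn2026b}. This contrast prompts the question answered here.

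\begin{question}\label{q:direct}
Can the bound for every $p\ge2$ be obtained from second-moment estimates on the sum itself, without an $L_q$ estimate for a Riesz transform?
\end{question}

\section{Our contribution}\label{sec:contribution}

\subsection{Main theorem}\label{sec:main}
From now on, $Z_1,\ldots,Z_n$ are independent random variables with values in arbitrary measurable spaces, and their laws may differ. The sample $S=(Z_1,\ldots,Z_n)$ has law $\nu$ on the product space $\mathcal X$, and $S_{-i}$ is the sample without $Z_i$. Let $\mathcal H$ be a real separable Hilbert space. Let $\Omega=(\gamma_{ij})$ be an $n\times n$ matrix with $\gamma_{ij}\ge0$ and $\gamma_{ii}=0$, and write $\|\Omega\|_F^2=\sum_{i\ne j}\gamma_{ij}^2$.

\begin{theorem}\label{thm:main}
Let $h_1,\ldots,h_n:\mathcal X\to\mathcal H$ be measurable and Bochner-integrable. Assume that $\|h_i(s)-h_i(\tilde s)\|_{\mathcal H}\le\gamma_{ij}$ whenever $j\ne i$ and the points $s,\tilde s$ agree outside coordinate $j$. Assume further that, almost surely,
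\begin{equation}\label{eq:centering}
\mathbb E[h_i(S)\mid Z_i]=0\quad\text{and}\quad\mathbb E[h_i(S)\mid S_{-i}]=0\qquad(1\le i\le n).
\end{equation}
Then, for all real $p\ge2$,
\[
\left(\mathbb E\left\|\sum_{i=1}^nh_i(S)\right\|_{\mathcal H}^p\right)^{1/p}\le12p\|\Omega\|_F.
\]
\end{theorem}

This is Theorem~1 of \citet{nn2026b} with $12$ in place of $15$. The statistical consequences derived there, including~\eqref{eq:generalization}, therefore follow unchanged. The contribution of this paper is the proof, which answers Question~\ref{q:direct} affirmatively. Beyond basic integration theory, it relies only on Banach's fixed point theorem.

\subsection{Comparison with prior work}\label{sec:comparison}

\paragraph{What is removed.}
The proof differs from that of \citet[Section~3.1]{nn2026b} in three ways.
\begin{enumerate}
\item We decompose the sum itself, rather than a dual test function, and compare two truncation levels. This removes the weighted operator and its enlarged probability space, the weak type estimate and the interpolation (their Lemmas~5 and~6), and the duality argument.
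\item We add the identity to the product Laplacian. The decomposition then comes from the fixed point of a strict contraction, and its properties can be read off the fixed point equation. This removes the coercivity, weak compactness, and first variation arguments of their Lemma~4.
\item We never invert the Laplacian, and the centering given $Z_i$ enters through one telescoping sum. This removes the Hoeffding decomposition and the comparison of multipliers by noise operators (their Lemma~7).
\end{enumerate}
Their operator estimates are of independent interest. We neither use nor reprove them.

\paragraph{What is borrowed.}
Writing a function as a bounded part plus the Laplacian of a function with small support is known as partial balayage, or as the divisible sandpile \citep{gustafsson1994,levine2009}. \citet{ouyang2026} used it for dimension-free Riesz transform estimates, and \citet{chen2026} and \citet{nn2026b} carried it to Gaussian and product spaces. Lemma~\ref{lem:truncation} is a variant of this decomposition, and its fixed point equation is a damped, vector-valued form of the equation for the sandpile odometer. From \citet{nn2026b} we also take the second-moment calculus of mixed differences and the union bound over four samples in Lemma~\ref{lem:local}. The support estimate in Lemma~\ref{lem:truncation} is modeled on the proof of the maximal ergodic theorem by \citet{garsia1965}. Comparing truncations at two levels is the method of De~Giorgi and Stampacchia; see \citet{stampacchia1965}. Everything we need from these sources is proved below.

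\subsection{Proof outline and organization}
Write $\varphi=\sum_ih_i$ and $Y=\|\varphi(S)\|_{\mathcal H}$, and let $\Lambda$ be the identity plus the product Laplacian. The proof has three steps.

\paragraph{Step 1: Localize the second-moment bound.}
An $L_2$ bound on $\varphi$ controls its inner product with $\Lambda u$ by a multiple of $\|\Omega\|_F\|\Lambda u\|_{L_2}$. Lemma~\ref{lem:local} gains the additional factor $\sqrt{\nu\{u\ne0\}}$.

\paragraph{Step 2: Truncate the sum.}
To use this gain, we need to truncate $\varphi$ at a level $t$ so that the part removed has the form $\Lambda u$. Lemma~\ref{lem:truncation} does so, and shows that the average of $Y$ over $\{u\ne0\}$ is at least $t$.

\paragraph{Step 3: Compare two levels.}
The mean square excess of $Y$ over $t$ is now controlled by $\nu\{u\ne0\}$, which is in turn controlled by the mean square excess over a lower level. Integrating the resulting inequality gives all the moments.

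\paragraph{Organization of the paper.}
Section~\ref{sec:preliminaries} fixes notation and checks three elementary facts. Section~\ref{sec:proof} contains the proof and a tail bound that comes with it.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Probability spaces and norms}
We abbreviate $\|x\|_{\mathcal H}$ to $|x|$ and write $y_+=\max\{y,0\}$ for real $y$. A function $f$ on $\mathcal X$ is identified with the random variable $f(S)$, and relations between functions are meant almost surely. The norm of $L_p=L_p(\nu;\mathcal H)$ is $\|f\|_p=(\mathbb E|f|^p)^{1/p}$, with the same notation for real-valued functions. The inner product of $L_2$ is $(f,g)=\mathbb E\langle f,g\rangle$. A sum $\sum_{i\ne j}$ runs over ordered pairs.

\subsection{Coordinate averages and mixed differences}
Let $\mathsf E_j$ integrate out coordinate $j$, so that $\mathsf E_jf=\mathbb E[f\mid S_{-j}]$, and set
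\[
\mathsf D_j=\mathrm{Id}-\mathsf E_j,\qquad
\Lambda=\mathrm{Id}+\sum_{j=1}^n\mathsf D_j=(n+1)\mathrm{Id}-\sum_{j=1}^n\mathsf E_j.
\]
The operators $\mathsf E_j$ commute by Fubini's theorem and do not increase any $L_p$ norm. On $L_2$ they are orthogonal projections, and hence so are $\mathsf D_j$ and $\mathsf D_i\mathsf D_j$. Thus $\Lambda$ is self-adjoint, and expanding the square gives
\begin{equation}\label{eq:hessian}
\|\Lambda u\|_2^2=\|u\|_2^2+2\sum_j\|\mathsf D_ju\|_2^2+\sum_{i,j}\|\mathsf D_i\mathsf D_ju\|_2^2\ge\sum_{i\ne j}\|\mathsf D_i\mathsf D_ju\|_2^2.
\end{equation}

Take an independent copy $(Z_1',\ldots,Z_n')$ of $S$. For $i\ne j$, form $S^{(i)}$, $S^{(j)}$, and $S^{(ij)}$ by substituting the primed variables in the indicated coordinates. Each of these samples has law $\nu$. The mixed difference of $f$ is
\[
\partial_{ij}f=f(S)-f(S^{(i)})-f(S^{(j)})+f(S^{(ij)}).
\]
For $f,g\in L_2$, we have
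\begin{equation}\label{eq:mixed}
\mathbb E\langle\partial_{ij}f,\partial_{ij}g\rangle=4\,\mathbb E\langle\partial_{ij}f,g(S)\rangle=4(\mathsf D_i\mathsf D_jf,g).
\end{equation}
Indeed, exchanging $Z_i$ with $Z_i'$, or $Z_j$ with $Z_j'$, preserves the joint law and reverses the sign of $\partial_{ij}f$. The four signed terms of $\partial_{ij}g$ therefore contribute equally, which is the first equality. The second holds because $\mathbb E[\partial_{ij}f\mid S]=\mathsf D_i\mathsf D_jf$.

\subsection{Soft thresholding}
Fix $t>0$. Split each $x\in\mathcal H$ as $x=\pi(x)+\sigma(x)$, where $\pi(x)=tx/\max\{t,|x|\}$ is the nearest point in the ball of radius $t$. Then
\begin{equation}\label{eq:threshold}
|\pi(x)|\le t,\qquad|\sigma(x)|=(|x|-t)_+,\qquad\langle\pi(x),\sigma(x)\rangle=t|\sigma(x)|.
\end{equation}
The map $\sigma$ is $1$-Lipschitz. To see this, note that~\eqref{eq:threshold} gives $\langle\pi(x)-\pi(y),\sigma(x)\rangle\ge0$. Adding the same inequality with $x$ and $y$ interchanged gives $\langle\pi(x)-\pi(y),\sigma(x)-\sigma(y)\rangle\ge0$, and so $|x-y|^2\ge|\sigma(x)-\sigma(y)|^2$.

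\section{Proof of Theorem~\ref{thm:main} and its consequences}\label{sec:proof}

\subsection{Concentration on arbitrary product spaces}
Let $h_1,\ldots,h_n$ be as in Theorem~\ref{thm:main}, and put $\varphi=\sum_ih_i$. The conditions~\eqref{eq:centering} say that $\bigl(\prod_{k\ne i}\mathsf E_k\bigr)h_i=0$ and $\mathsf D_ih_i=h_i$. For $j\ne i$, let $\mathsf Q_{ij}=\prod_{k<j,\,k\ne i}\mathsf E_k$, where an empty product is the identity. For fixed $i$, the operators $\mathsf Q_{ij}\mathsf D_j=\mathsf Q_{ij}-\mathsf Q_{ij}\mathsf E_j$ telescope to $\mathrm{Id}-\prod_{k\ne i}\mathsf E_k$ when summed over $j\ne i$. Hence
\begin{equation}\label{eq:telescope}
h_i=\sum_{j:\,j\ne i}\mathsf Q_{ij}\mathsf D_jh_i.
\end{equation}
The sensitivity assumption gives $|\mathsf D_jh_i|\le\gamma_{ij}$ for $j\ne i$, so $|h_i|\le\sum_j\gamma_{ij}$. In particular, $\varphi$ is bounded, and $\varphi=0$ if $\Omega=0$.

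The first lemma is the localized second-moment bound.

\begin{lemma}\label{lem:local}
Every $u\in L_2$ satisfies
\[
(\varphi,\Lambda u)\le6\|\Omega\|_F\sqrt{\nu\{u\ne0\}}\,\|\Lambda u\|_2.
\]
\end{lemma}
\begin{proof}
For $i\ne j$, put $g_{ij}=h_i+2\mathsf Q_{ij}h_i$. By $\mathsf D_ih_i=h_i$ and~\eqref{eq:telescope},
\[
\Lambda h_i=2h_i+\sum_{j:\,j\ne i}\mathsf D_jh_i=\sum_{j:\,j\ne i}\mathsf D_jg_{ij}=\sum_{j:\,j\ne i}\mathsf D_i\mathsf D_jg_{ij}.
\]
The mixed difference $\partial_{ij}h_i$ consists of two increments in coordinate $j$, so its norm is at most $2\gamma_{ij}$. The same bound holds for $\partial_{ij}\mathsf Q_{ij}h_i$, which is an average of $\partial_{ij}h_i$ over coordinates other than $i$ and $j$. Thus $|\partial_{ij}g_{ij}|\le6\gamma_{ij}$, and~\eqref{eq:mixed} gives
\[
(\varphi,\Lambda u)=(\Lambda\varphi,u)=\frac14\sum_{i\ne j}\mathbb E\langle\partial_{ij}g_{ij},\partial_{ij}u\rangle\le\frac32\sum_{i\ne j}\gamma_{ij}\,\mathbb E|\partial_{ij}u|.
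\]
If $\partial_{ij}u\ne0$, then $u$ is nonzero at one of four samples with law $\nu$. This event has probability at most $4\nu\{u\ne0\}$. Moreover, $\mathbb E|\partial_{ij}u|^2=4\|\mathsf D_i\mathsf D_ju\|_2^2$ by~\eqref{eq:mixed}. Cauchy--Schwarz therefore yields
\[
\mathbb E|\partial_{ij}u|\le4\sqrt{\nu\{u\ne0\}}\,\|\mathsf D_i\mathsf D_ju\|_2.
\]
Finally, $\sum_{i\ne j}\gamma_{ij}\|\mathsf D_i\mathsf D_ju\|_2\le\|\Omega\|_F\|\Lambda u\|_2$ by Cauchy--Schwarz and~\eqref{eq:hessian}.
\end{proof}

The second lemma supplies the truncation. If $\Lambda$ were the identity, the ordinary truncation $\psi=\pi(f)$, $u=\sigma(f)$ would have all the stated properties. A fixed point accounts for the averages in $\Lambda$.

\begin{lemma}\label{lem:truncation}
Let $f\in L_2$ and $t>0$. One can write $f=\psi+\Lambda u$ with $\psi,u\in L_2$ so that, with $B=\{u\ne0\}$,
\[
\textup{(a)}\ \ |\psi|\le t,\qquad
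\textup{(b)}\ \ (\psi,\Lambda u)\ge0,\qquad
\textup{(c)}\ \ t\,\nu(B)\le\mathbb E\bigl[|f|\mathbf 1_B\bigr].
\]
\end{lemma}
\begin{proof}
Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$, the map $u\mapsto\frac1{n+1}\sigma\bigl(f+\sum_j\mathsf E_ju\bigr)$ sends $L_2$ to itself with Lipschitz constant at most $n/(n+1)<1$. Let $u$ be its fixed point, so that
\[
(n+1)u=\sigma(w),\qquad\text{where }w=f+\sum_{j=1}^n\mathsf E_ju.
\]
Put $\psi=\pi(w)$. Then $\psi=w-(n+1)u=f-\Lambda u$. By~\eqref{eq:threshold}, we have (a) and $\langle\psi,u\rangle=t|u|$. Since $(\psi,\mathsf E_ju)\le t\|\mathsf E_ju\|_1\le t\|u\|_1$, we obtain (b):
\[
(\psi,\Lambda u)=(n+1)t\|u\|_1-\sum_{j=1}^n(\psi,\mathsf E_ju)\ge0.
\]
On $B$ we have $\sigma(w)\ne0$, so~\eqref{eq:threshold} gives
\[
t+(n+1)|u|=|w|\le|f|+\sum_{j=1}^n|\mathsf E_ju|.
\]
Integration over $B$ yields $t\,\nu(B)+(n+1)\|u\|_1\le\mathbb E[|f|\mathbf 1_B]+n\|u\|_1$, which implies (c).
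\end{proof}

\begin{proof}[\textnormal{\bfseries Proof of Theorem~\ref{thm:main}}]
Put $Y=|\varphi|$ and $b=12\|\Omega\|_F$. We may assume $b>0$. For $t>0$, take $\psi$, $u$, and $B$ from Lemma~\ref{lem:truncation} with $f=\varphi$. By (b) and Lemma~\ref{lem:local},
\[
\|\Lambda u\|_2^2\le(\varphi,\Lambda u)\le\frac b2\sqrt{\nu(B)}\,\|\Lambda u\|_2.
\]
By (a), we have $(Y-t)_+\le|\varphi-\psi|=|\Lambda u|$. Consequently,
\begin{equation}\label{eq:excess}
\mathbb E(Y-t)_+^2\le\frac{b^2}4\,\nu(B).
\end{equation}
Now choose $t=r+b$ with $r\ge0$. By (c) and Cauchy--Schwarz,
\[
b\,\nu(B)\le\mathbb E[(Y-r)\mathbf 1_B]\le\sqrt{\nu(B)}\,\|(Y-r)_+\|_2,
\]
so $b^2\nu(B)\le\mathbb E(Y-r)_+^2$. Together with~\eqref{eq:excess}, this proves
\begin{equation}\label{eq:two-levels}
\mathbb E(Y-b-r)_+^2\le\frac14\,\mathbb E(Y-r)_+^2\qquad\text{for all }r\ge0.
\end{equation}

For $p>2$ and real $y$, scaling gives $\int_0^\infty(y-r)_+^2\,r^{p-3}\,\mathrm dr=c_p\,y_+^p$ with $0<c_p<\infty$. Integrating~\eqref{eq:two-levels} against $r^{p-3}\,\mathrm dr$ and using Tonelli's theorem, we get
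\[
\mathbb E(Y-b)_+^p\le\frac14\,\mathbb EY^p.
\]
For $p=2$, this inequality is~\eqref{eq:two-levels} at $r=0$. By convexity, $4^{-x}\le1-x$ on $[0,1/2]$. Hence, for all $p\ge2$,
\[
\|Y\|_p\le b+\|(Y-b)_+\|_p\le b+4^{-1/p}\|Y\|_p\le b+\Bigl(1-\frac1p\Bigr)\|Y\|_p.
\]
As $Y$ is bounded, we may rearrange to obtain $\|Y\|_p\le pb=12p\|\Omega\|_F$.
\end{proof}

\subsection{Consequences of the proof}
Inequality~\eqref{eq:two-levels} also gives an exponential tail directly.

\begin{corollary}\label{cor:tail}
In the setting of Theorem~\ref{thm:main}, every integer $k\ge1$ satisfies
\[
\mathbb P\left\{\left\|\sum_{i=1}^nh_i(S)\right\|_{\mathcal H}>12k\|\Omega\|_F\right\}\le4^{-k}.
\]
\end{corollary}
\begin{proof}
Keep the notation above, and again assume $b>0$. Letting $t\downarrow0$ in~\eqref{eq:excess} and using $\nu(B)\le1$ gives $\mathbb EY^2\le b^2/4$. Chebyshev's inequality and $k-1$ applications of~\eqref{eq:two-levels} then give
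\[
b^2\,\mathbb P\{Y>kb\}\le\mathbb E\bigl(Y-(k-1)b\bigr)_+^2\le4^{-(k-1)}\,\mathbb EY^2\le4^{-k}b^2.\qedhere
\]
\end{proof}

\begin{remark}
The constant $12$ in Theorem~\ref{thm:main} can be lowered to $8$. Fix $a>0$ and use $\Lambda=a\,\mathrm{Id}+\sum_j\mathsf D_j$, for which the lower bound in~\eqref{eq:hessian} still holds. In Lemma~\ref{lem:local}, take $g_{ij}=h_i+(1+a)\mathsf Q_{ij}h_i$, which turns the constant $6$ into $4+2a$. In the proof of Lemma~\ref{lem:truncation}, replace $n+1$ by $n+a$. The final argument then applies with $b=(8+4a)\|\Omega\|_F$, and we let $a\downarrow0$.
\end{remark}

\phantomsection
\end{document}
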